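# Small-memory estimation of empirical tail dependence between data streams with unknown relative clocks

Claude

*Autonomous unpublished manuscript*

**Summary.** This article asks whether empirical tail dependence coefficients can be maintained over two data streams when it is not known, while the data arrive, which observations belong together. The streams may differ in offset and rate, drift apart, or suffer outages. We construct a randomised one-pass summary that handles any prescribed family of order-preserving pairings. It approximates the coefficient for every pairing in the family and every tail level at once, with no distributional assumption. For streams of length $n$, fixed accuracy, and values and pairings described by polylogarithmically many bits, it uses $\exp(O((\log\log n)^3))$ bits. Subsampling needs order $\sqrt n$ observations, and a deterministic summary needs order $n$ bits even for one known lag.

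## 1 Introduction

Tail dependence coefficients measure how often two variables are extreme together. In network monitoring and continuous sensing they may have to be computed from streams too long to store. Gregory and Jana (2019), building on the copula summary of Gregory (2018), proposed a deterministic summary for this purpose, with an error bound independent of the stream length. They require both components to be recorded together, and suggest that different acquisition rates could be handled by changing when the parts of the summary are updated. This is plausible if the pairing is known and partners arrive close together. Often, however, the delay and relative rate of two sources are unknown, and coinciding extremes are the evidence from which one hopes to find them.

This article therefore asks: *can the pairing be chosen after the data have been discarded?* We show that it can. If each value and each candidate pairing is described by $L$ bits, where $L\ge\log_2(4n)$, and the pairings preserve order, then

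$$2^{O(\log^3L)}\,\epsilon^{-O(\log L)}$$

bits suffice for additive error $\epsilon$ at all pairings and all tail levels. To our knowledge, the best previous bound for an unknown rate, even with known thresholds, is the square-root bound given by subsampling. The new ingredient is a procedure that finds the few pairings at which a preliminary estimate is wrong, while the stream is still passing. The result concerns memory only: the construction uses exhaustive searches and is not a practical algorithm.

Section 2 defines the problem and reviews earlier work. Section 3 describes the summary, and Sec. 4 bounds its error and size. Section 5 gives examples and lower bounds.

## 2 Empirical tail dependence under an alignment

Consider two streams $x^1_{(1)},x^2_{(1)},\dots$ and $x^1_{(2)},x^2_{(2)},\dots$, each of length at most a known bound $n$. Each arrives in its own order, and the two are interleaved arbitrarily. Values are integers in $[0,2^w)$, distinct within each stream. Only their order matters, so floating-point data are covered, and ties can be broken by appending the index. The data and interleaving are fixed independently of the summary's random choices.

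Write $[n]=\{1,\dots,n\}$. An *alignment* $\phi\subset[n]^2$ is the graph of a strictly increasing map from a subset of $[n]$ into $[n]$. For $A,B\subset[n]$ put

$$f_{A,B}(\phi)=|\phi\cap(A\times B)|.$$

At a given moment, let $A_i$ be the set of indices of the $i$ smallest values seen in the first stream. Define $B_j$ likewise for the second. The empirical lower tail dependence coefficient at level $i$ under $\phi$ is

$$\hat\lambda(i;\phi)=f_{A_i,B_i}(\phi)/i. \tag{1}$$

For $n$ complete pairs and the identity alignment, $f_{A_i,B_j}=n\hat C(i/n,j/n)$, where $\hat C$ is the empirical copula. In that case (1) is the function studied by Gregory and Jana. For a translation, (1) is a sample cross-extremogram (Davis and Mikosch, 2009; Davis et al., 2011). Reversing the order of the values gives the upper coefficient, so we treat only the lower one.

Fix a family $\mathcal H$ of alignments, indexed by $L$-bit strings with repetitions allowed, where $L\ge\max(\log_2(4n),w+1)$. Whether $(t,t')\in\phi$ is decided by a fixed routine using $L^{O(1)}$ working bits, or by a read-only table. Memory counts every bit the algorithm stores, including random choices and scratch space.

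### 2.1 Existing summaries for unsynchronised data

Relative-error quantile summaries (Cormode et al., 2006; Domes and Veselý, 2026) locate the marginal thresholds but do not retain the pairing. If two sets $A,B$ of size $k$ are recognisable on arrival, one can sample each independently. Keeping $O(\epsilon^{-1}\sqrt{kL})$ elements then estimates every $f_{A,B}(\phi)$ to within $\epsilon k$.

No method that counts retained pairs can avoid this square root. When $A=B=[k]$, at least $k$ translations have $f_{A,B}\ge k/2$, and each retained pair serves only one of them.

Square-root bounds also appear in the sketches of Crouch and McGregor (2011) and Golan et al. (2020) for Hamming distance under cyclic shifts. Chan et al. (2020) and Uznański (2026) study small-space approximation of Hamming distances in streams. That line of work concerns translations and relative error in a distance. Here the error is additive, the thresholds are unknown, and $\mathcal H$ need have no algebraic structure.

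## 3 Estimation of tail dependence for unsynchronised streams

The function $f_{A,B}$ has a short approximate description. A description that is accurate on a random list of alignments is therefore accurate on nearly all of them. The exceptions matter, however, since the correct alignment is typically one.

We expose the exceptions by comparing estimates on a piece of the data with estimates on its parts. Suspect alignments are passed to larger and larger pieces, and the description of the set of suspects is rebuilt at each step so that it does not grow. This nearly squares the number of alignments that can be handled.

Generalising from a random list is the argument of Blumer et al. (1987). Adding violators to a square-root sample resembles Clarkson (1995), and passing candidates through increasing scales resembles Porat and Porat (2009). The difficulty here is that violators cannot be identified by rereading the data.

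Let $0<\epsilon\le1$ and $R=\lceil\log_2L\rceil$. For $0\le r\le R$ set

$$\gamma_r=3(64L)^r/K,\qquad \delta_r=2^{2Lr-8L^2}, \tag{2}$$

where $K$ is the least power of two for which $\gamma_R\le(\epsilon/(50L))^2$. In particular $K\ge L$ and $\delta_R\le2^{-6L}$.

### 3.1 Records

Let $M_\phi$ be the symmetric matrix of order $2n+1$ with ones at $(t,n+t')$ and $(n+t',t)$ for $(t,t')\in\phi$, and zeros elsewhere. Its operator norm is at most one. Let $\mathcal F_m$ consist of the functions $\phi\mapsto\operatorname{tr}(XM_\phi)$ on $\mathcal H$, where $X$ is positive semidefinite with trace $m$. Then $\mathcal F_m+\mathcal F_{m'}\subset\mathcal F_{m+m'}$. If $|A|,|B|\le m$, then $f_{A,B}\in\mathcal F_m$: take

$$X=\tfrac12\psi\psi^{\mathsf T},\qquad \psi=\big(1_A,\,1_B,\,\sqrt{2m-|A|-|B|}\big).$$

**Lemma 1.** *For some $\beta=K^{O(1)}$, one can assign to each $\beta$-bit string a rational-valued function in $\mathcal F_1$, evaluable exactly in $K^{O(1)}$ bits, so that every member of $\mathcal F_1$ is uniformly within $1/K$ of one of these functions.*

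This is essentially the mistake bound of Aaronson et al. (2018), used for compression as in Aaronson (2005). Appendix A gives a proof.

A *record of mass $m$* is $m$ times one of these functions. To *fit* a record to a function on a list of alignments is to find, by exhaustive search, the record of the given mass with least maximum deviation on that list.

### 3.2 List estimators

Put

$$q=\beta+2L+8L^2,\quad W=4q+3K^4,\quad N_r=(2^{2^r}W)^2,\quad s=\lceil K^2\ln(2N_R/\delta_0)\rceil .$$

Then $q,W,N_0,s$ are all $K^{O(1)}$, whereas $N_R\ge2^L$.

The estimator $E_r$ has a size parameter $m\le n$, which is a power of two. It receives, in this order:

- a set $A$ of at most $m$ indices, in increasing order;
- a list $\mathcal L\subset\mathcal H$, given by a membership test;
- a set $B$ of at most $m$ indices, in increasing order.

It returns a record of mass $m$. It is essential that $A$ is processed before the list is known.

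If $m<K$, the estimator stores both sets and fits a record to $f_{A,B}$ on all of $\mathcal H$. Suppose now that $m\ge K$. If $|\mathcal L|>N_r$, it returns an arbitrary record.

The estimator $E_0$ draws $s$ independent uniform positions in $[m]$ and keeps the elements at those positions of the sorted set $A$, where they exist. For each $\phi\in\mathcal L$ it counts the draws whose element is paired by $\phi$ with a member of $B$. It multiplies the counts by $m/s$ and fits a record on $\mathcal L$.

For $r\ge1$, write $\gamma=\gamma_{r-1}$, $Q=\sqrt{N_r}$ and $\ell_d=m/K^d$. Let $D$ satisfy $1\le\ell_D<K$, so that $1\le D\le L$. For $0\le d\le D$, cut the positions $[m]$ into $K^d$ consecutive blocks of length $\ell_d$. The corresponding parts of the sorted sets $A$ and $B$, some possibly empty, are the *rows* and *columns* of depth $d$.

A *cell* $c=(I,J)$ is a row and a column of the same depth, and $f_c=f_{I,J}$. A cell of depth less than $D$ has a $K\times K$ array of children, whose functions sum to $f_c$. An alignment *visits* a pair $(I,J)$, of equal or unequal depths, if both are nonempty and it meets $[\min I,\max I]\times[\min J,\max J]$.

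A *reading* of a depth-$d$ cell is obtained by running $E_{r-1}$ on it with size $\ell_d$ and some list. The output is clipped to $[0,\ell_d]$ and set to zero at alignments that do not visit the cell. Neither change increases the error. A reading is stored as a record and four endpoints.

The estimator $E_r$ proceeds as follows.

1. **Active cells.** Before reading $A$, draw $s$ independent uniform positions in $[m]$. A row is *active* if its block contains a draw. A cell is active if its row is.

2. **Pilot list.** Number the members of $\mathcal L$ from zero and take a prime $p\in[Q^2,2Q^2]$. Draw $q$ independent uniform pairs $(\xi,\zeta)\in\mathbb Z_p^2$. Let $\mathcal G$ consist of the members numbered $\xi+j\zeta\bmod p$ for one of these pairs and some $1\le j\le4Q$. Thus $|\mathcal G|\le4qQ$. This is two-point sampling (Chor and Goldreich, 1989).

3. **Two readings.** Each child $c$ of an active cell receives a first reading $u_c$ with list $\mathcal G$. It also receives a second reading $v_c$ with list
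$$\mathcal L_c=\mathcal G\cup\bigcup\{\mathcal S_{c'}:\ c'\text{ is an active sibling of }c\text{ in an earlier column}\}.$$

4. **Suspects.** At depth $D$, put $\mathcal S_c=\emptyset$. For an active cell $c$ of depth $1\le d<D$, let $\mathcal S_c$ consist of those $\phi\in\mathcal L$ at which one of the following tests fails. Here $c'$ ranges over the children of $c$.
   - (T1) $|u_c-\sum_{c'}u_{c'}|\le3\gamma\ell_d$.
   - (T2) Every row sum and column sum of the array $(u_{c'})$ is at most $2\gamma\ell_d$.
   - (T3) $|u_{c'}-v_{c'}|\le2\gamma\ell_{d+1}$ for every $c'$.

5. **Output.** For each depth-one cell take $v_c(\phi)$ if $\phi\in\mathcal L_c$, and $u_c(\phi)$ otherwise. Add these within each column, cap each column total at $\ell_1$, and let $h(\phi)$ be the sum of the capped totals. Fit a record to $h$ on $\mathcal L$.

This needs only one pass. Each child row of an active row is processed by two independent copies of $E_{r-1}$, one for each reading, with independent randomness for different rows. Their states are saved. At the start of each column of that depth, the states are copied and given their lists. These lists are available because $\mathcal S_c$ is determined when the column of $c$ ends.

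### 3.3 Combining records for interleaved arrivals

A *pair summary* handles sets $A,B$ of at most $m$ indices each, arriving in any interleaving. It follows the merging pattern of Bentley and Saxe (1980). Number the arrivals within $[2m]$. Each dyadic segment $P$ of length $2^j$ is given a record $g_P$ of mass $j2^j$, with $g_P=0$ when $j=0$.

For $j\ge1$, let $P_1,P_2$ be the halves of $P$. Run $E_R$, with size $2^{j-1}$ and list $\mathcal H$, on the members of $A$ arriving in $P_1$ and those of $B$ arriving in $P_2$. Run it also with the roles of the streams exchanged. When $P$ ends, fit $g_P$ on $\mathcal H$ to the sum of these two outputs and $g_{P_1}+g_{P_2}$. Then discard the four summands.

To query the pair summary, copy its state, treat all remaining arrivals as blank, and return $g_{[2m]}$.

### 3.4 Inserting an element into the summary

There is a separate structure for each power of two $k<2n$. If $\epsilon k<8L$, it stores the $k$ smallest values of each stream, with their indices. Otherwise let $m$ be the power of two satisfying

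$$\epsilon k/(16L)<m\le\epsilon k/(8L). \tag{3}$$

The indices of each stream are divided into classes, following the q-digest of Shrivastava et al. (2004). Each dyadic subinterval of $[0,2^w)$ has a class of capacity $m$, and each stream has a cut-off $z$, initially $2^w-1$.

A value above $z$ is ignored. Otherwise its index joins the class of the longest interval that contains the value and is not full. Such an interval exists because values are distinct. Then $z$ is lowered to the least integer, if there is one, for which the classes with intervals inside $[0,z]$ hold at least $k$ members in total. Classes whose intervals lie wholly above $z$ are discarded.

Members of classes are not stored. For each nonempty class we keep its interval, its count, and a pair summary with each nonempty class of the other stream. We also keep a spare pair summary fed only with its own members. When a new class appears, its pair summary with an existing class starts as a copy of that class's spare. Every pair summary therefore has the same distribution as if it had been run from the beginning.

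### 3.5 Querying the summary

Given $(i,j,\phi)$, use the least power of two $k\ge\max(i,j)$. If $\epsilon k<8L$, answer exactly. Otherwise find the least $y$ such that the first-stream classes with intervals inside $[0,y]$ hold at least $i$ members, and select those classes. Do the same for $j$ in the second stream.

Return the sum $\tilde f(i,j;\phi)$ of the answers at $\phi$ over all pairs of selected classes. The estimate of (1) is $\tilde\lambda(i;\phi)=\tilde f(i,i;\phi)/i$.

## 4 Theoretical analysis of the summary

We first bound the error of the list estimators, which is the main step. The bounds for the tail dependence coefficients and the memory follow.

### 4.1 Bounding the error of the list estimators

**Lemma 2.** *Among any $a$ rows of one depth and $b$ columns of one depth, an alignment visits at most $a+b$ pairs.*

*Proof.* Number the rows and columns in increasing order. Since the alignment is increasing, any two visited pairs are ordered coordinatewise. Their sums of row and column numbers are therefore distinct. ∎

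**Proposition 1.** *For fixed $A,B,\mathcal L$ with $|\mathcal L|\le N_r$, the output of $E_r$ is within $\gamma_rm$ of $f_{A,B}$ throughout $\mathcal L$, with probability at least $1-\delta_r$.*

*Proof.* By Lemma 1, a record fitted to a function within $\Delta$ of $f_{A,B}$ on a list has error at most

$$2\Delta+m/K \tag{4}$$

on that list. For $m<K$ this gives error at most $m/K$ on all of $\mathcal H$. For $r=0$, Hoeffding's inequality gives $\Delta\le m/K$ except with probability $2N_0e^{-2s/K^2}\le\delta_0$, and (4) is then at most $\gamma_0m$.

Now let $r\ge1$ and $m\ge K$, and assume the proposition for $r-1$. For the analysis, imagine first readings taken in every cell of positive depth, whether or not its parent is active. These readings are independent of the draws in step 1. There are at most $2m^2\le2^{2L-3}$ such cells. Call a record or reading for a depth-$d$ cell *accurate* at $\phi$ if its error there is at most $\gamma\ell_d$.

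**Bounding the lengths of the lists.** Fix a subset of $\mathcal L$ with at least $Q$ members. The points of one progression in step 2 are uniform and pairwise independent. The number falling in the subset has mean at least $4Q^2/p\ge2$ and variance at most its mean. By Chebyshev's inequality the progression misses with probability at most $1/2$, so $\mathcal G$ misses with probability at most $2^{-q}$. A union bound over cells and the $2^\beta$ records gives, except with probability $\delta_0$:

> (a) For each cell, every record of the corresponding mass that is accurate throughout $\mathcal G$ is inaccurate at fewer than $Q$ members of $\mathcal L$.

The list for a second reading at depth $d$ depends only on steps 1 and 2, on first readings, and on second readings at greater depths. It is therefore independent of the random bits of its own run. The same holds for the list $\mathcal G$ of a first reading. By induction, except with probability $2^{2L-2}\delta_{r-1}$:

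> (b) Every run of $E_{r-1}$, real or imagined, whose list has at most $N_{r-1}$ members is accurate throughout that list.

Assume (a) and (b). Suppose the $2K^2+1$ readings defining $\mathcal S_c$ are all accurate at $\phi$. Test (T1) holds because at most $2K$ children are visited, and unvisited children have no error. Test (T2) holds because a true row or column sum is at most $\ell_d/K\le\gamma\ell_d$, and its $K$ errors add at most $\gamma\ell_d$. Test (T3) is immediate. Hence $\phi\notin\mathcal S_c$.

If these readings all have lists of size at most $N_{r-1}$, then (a) and (b) apply, since every list contains $\mathcal G$. They give $|\mathcal S_c|\le3K^2Q$. A list formed from such sets has size at most

$$4qQ+K^2\cdot3K^2Q=WQ=N_{r-1}.$$

First readings, and second readings at depth $D$, use only $\mathcal G$. Induction from depth $D$ upwards now shows that all lists have size at most $N_{r-1}$. Every reading is thus accurate on its own list.

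**Passing a suspect upwards.** Fix $\phi\in\mathcal L$ and put $e_c=|u_c(\phi)-f_c(\phi)|$. A cell of depth $d\ge1$ is *wrong* if $e_c>3\gamma\ell_d$. Wrong cells are visited. None has depth $D$, because $\ell_D<K$. A cell of depth $1\le d<D$ is *consistent* if (T1) and (T2) hold at $\phi$.

Define *open* cells recursively. Every wrong depth-one cell is open. A deeper cell is open if it is wrong, its parent is open and consistent, and it has a wrong sibling in a later column. An open cell that is not consistent is a *seed*. These notions depend only on the first readings.

We claim that if a seed is active, then $\phi\in\mathcal S_c$ for the depth-one cell $c$ containing it. The seed itself has $\phi$ among its suspects. Suppose that $c$ is open and active, has depth $d\ge2$, and satisfies $\phi\in\mathcal S_c$. It has a wrong sibling $c'$ in a later column, and $\phi\in\mathcal L_{c'}$ by step 3. Thus $v_{c'}$ is accurate at $\phi$, and

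$$|u_{c'}(\phi)-v_{c'}(\phi)|>3\gamma\ell_d-\gamma\ell_d=2\gamma\ell_d .$$

So (T3) fails at the parent, which is again open and active. Repeating this step proves the claim.

**Bounding the error when seeds are few.** Call $j\in[K]$ *heavy* if, for some $d\ge1$, the depth-$d$ seeds lying in the first $j$ depth-one columns occupy at least $K^{d-1}$ rows. We show that if $j$ is not heavy, then

$$\sum_{c\text{ of depth one in the first }j\text{ columns}}e_c\le(30D-24)\gamma m. \tag{5}$$

Within these columns, let $\Sigma_d$ be the total error of the open consistent cells of depth $d$, and $\Sigma'_d$ that of the seeds. Then $\Sigma_D=0$. Also $\Sigma'_1=0$, because $j$ is not heavy.

Let $c$ be open and consistent, of depth $d$. By (T1), $e_c\le3\gamma\ell_d+\sum_{c'}e_{c'}$. By (T2) and nonnegativity, the errors in any one row or column of its children sum to at most

$$2\gamma\ell_d+\ell_d/K\le3\gamma\ell_d. \tag{6}$$

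Children that are not wrong contribute at most $2K\cdot3\gamma\ell_{d+1}=6\gamma\ell_d$. Wrong children that are not open all lie in the last column containing a wrong child, so (6) applies to them. Consequently

$$e_c\le12\gamma\ell_d+\sum_{c'\text{ open}}e_{c'} .$$

At most $2K^d$ cells of depth $d$ are visited. Summing gives

$$\Sigma_d\le24\gamma m+\Sigma_{d+1}+\Sigma'_{d+1}.$$

Group the seeds of depth $d+1$ by their own row and their parent's column. Each group lies in one row of children of a consistent cell, so its error is bounded by (6). Each group also determines a visited pair. These pairs use fewer than $K^d$ rows, since $j$ is not heavy, and at most $K^d$ columns. Lemma 2 allows at most $2K^d$ groups, whence $\Sigma'_{d+1}\le6\gamma m$.

It follows that $\Sigma_1\le30(D-1)\gamma m$. Depth-one cells that are not wrong add at most $6\gamma m$, which proves (5).

**Overall bound.** Let $j^*$ be the least heavy index, or $K+1$ if there is none. Condition on the first readings alone, which determine $j^*$. If $j^*\le K$, then at some depth a fraction at least $1/K$ of the rows contain seeds in the first $j^*$ columns. The probability that none is active is at most $e^{-s/K}\le\delta_0/N_r$. Hence, except with probability $\delta_0$:

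> (c) For every $\phi\in\mathcal L$ with $j^*\le K$, some seed in the first $j^*$ columns is active.

Assume (a), (b) and (c). By the claim, $\phi\in\mathcal L_c$ for every depth-one cell beyond column $j^*$, so step 5 uses second readings there. Column $j^*$, if it exists, contributes error at most $\ell_1\le\gamma m$ because of the cap. Elsewhere capping cannot increase a column's error. The second readings used contribute at most $2K\gamma\ell_1=2\gamma m$. The first readings used before column $j^*$ are covered by (5). Thus

$$|h(\phi)-f_{A,B}(\phi)|\le30D\gamma m\qquad(\phi\in\mathcal L).$$

By (4), the output has error at most $60D\gamma m+m/K\le64L\gamma m=\gamma_rm$. The total failure probability is at most $2\delta_0+2^{2L-2}\delta_{r-1}\le\delta_r$. ∎

### 4.2 Bounding the error of the tail dependence estimates

**Theorem 1.** *The summary of Sec. 3 uses $2^{O(\log^3L)}\epsilon^{-O(\log L)}$ bits. For any two streams and any interleaving, with probability at least $1-2^{-L}$,*

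$$|\tilde f(i,j;\phi)-f_{A_i,B_j}(\phi)|\le\epsilon\max(i,j)$$

*at every moment, for every $\phi\in\mathcal H$, and for all $i,j\ge1$ up to the current stream lengths. In particular,*

$$|\tilde\lambda(i;\phi)-\hat\lambda(i;\phi)|\le\epsilon .$$

*Proof.* Queries with $\epsilon k<8L$ are exact. Otherwise let $\tilde A,\tilde B$ be the unions of the selected classes. Then

$$|\tilde f-f_{A_i,B_j}|\le\underbrace{|f_{\tilde A,\tilde B}-f_{A_i,B_j}|}_{\text{(I)}}+\underbrace{|\tilde f-f_{\tilde A,\tilde B}|}_{\text{(II)}}.$$

Theorems 2 and 3 bound each term by $\epsilon k/4$, and $k<2\max(i,j)$. The memory is bounded in Sec. 4.3. ∎

Term (I) is the cost of replacing the exact thresholds by unions of classes.

**Theorem 2.** *Term (I) is at most $\epsilon k/4$. For each $k$, each stream has at most $35L/\epsilon$ stored nonempty classes.*

*Proof.* The cut-off never increases, so every observation with value at most $z$ belongs to a stored class. If at least $k$ observations have arrived, the classes inside $[0,z]$ hold at least $k$ of them. Otherwise they hold all of them. Hence the value $y$ of Sec. 3.5 exists and $y\le z$.

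Let $Y$ be the set of indices with value at most $y$. It contains $\tilde A$, so $|Y|\ge i$ and it also contains $A_i$. Each member of $Y$ belongs to a class whose interval either lies below $y$ or contains $y$. The former classes hold fewer than $i$ members, and there are at most $w+1\le L$ of the latter. Thus $|Y|<i+Lm$.

An alignment uses each index at most once. For any $B$, both $f_{\tilde A,B}$ and $f_{A_i,B}$ therefore lie between $f_{Y,B}-Lm$ and $f_{Y,B}$. Repeating the argument for the second stream gives (I) $\le2Lm\le\epsilon k/4$.

Fewer than $k/m$ full classes lie wholly below $z$, and at most $L$ contain $z$. Every stored nonempty class except the root has a stored full parent. By (3), there are at most $2(k/m+L)+1\le35L/\epsilon$ of them. ∎

Term (II) is the accumulated error of the pair summaries.

**Theorem 3.** *With probability at least $1-2^{-L}$, term (II) is at most $\epsilon k/4$ for all queries at all moments.*

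*Proof.* The classes are determined by the data, so Proposition 1 applies to each run of $E_R$. There are at most $2n$ moments, $L$ values of $k$, $n^2$ pairs of classes, and $4n$ runs behind the answer of one pair summary. All these runs succeed except with probability $2^{5L}\delta_R\le2^{-L}$.

On this event, let $\Delta_j$ be the largest error of $g_P$, for segments of length $2^j$, as an estimate of the number of aligned pairs arriving within $P$. The function to which $g_P$ is fitted belongs to $\mathcal F_{j2^j}$, since

$$2(j-1)2^{j-1}+2\cdot2^{j-1}=j2^j.$$

By Lemma 1, fitting moves it by at most $j2^j/K\le\gamma_R2^j$, where we used $j\le L$. The two runs contribute at most $\gamma_R2^j$ together. Hence $\Delta_j\le2\Delta_{j-1}+2\gamma_R2^j$ with $\Delta_0=0$, so $\Delta_j\le2j2^j\gamma_R$.

Each pair summary thus has error at most $4L\gamma_Rm$. By Theorem 2, (3) and the choice of $K$,

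$$\text{(II)}\le(35L/\epsilon)^2\cdot4L\gamma_Rm\le(35/50)^2\,\epsilon k/2\le\epsilon k/4.\qquad∎$$

### 4.3 Space-memory

Let $\mu_r\ge1$ bound the memory of $E_r$ over all sizes, excluding the membership test supplied to it. The cases $m<K$ and $r=0$ need $K^{O(1)}$ bits.

For $r\ge1$ there are at most $sL$ active rows of depth less than $D$. Each has $K$ child rows, and each child row holds two saved states and two working copies of $E_{r-1}$.

Only one cell of each active row is in progress at a time. For that cell we retain the readings of its children and the suspect sets of its active children. A suspect set is stored as the $2K^2+1$ readings in (T1)–(T3). These readings can be evaluated without the lists that produced them, so the deeper suspect sets can be discarded.

The pilot list is stored as $p$ and $q$ pairs, and the number of an alignment within $\mathcal L$ is recomputed by enumeration. Membership in any list passed to $E_{r-1}$ is therefore decided with $K^{O(1)}$ further bits and calls to the test for $\mathcal L$. The same space suffices for fitting. For every outcome of the random choices,

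$$\mu_r\le4sLK\,\mu_{r-1}+K^{O(1)},$$

and so $\mu_R=K^{O(R)}$.

A pair summary holds $O(L)$ runs and records, and Theorem 2 gives $O(L^3/\epsilon^2)$ pair summaries in all. Since $R=O(\log L)$ and $\log K=O(\log^2L+\log(1/\epsilon))$, the total is the bound stated in Theorem 1.

## 5 Examples and lower bounds

### 5.1 Unknown rates, drift and outages

An unknown rate $\alpha\ge1$ and offset $\theta$ give the alignment

$$\{(t,\lfloor\alpha t+\theta\rfloor):t\in[n]\}\cap[n]^2,$$

or its mirror image if the first stream is the faster. With parameters and values of $O(\log n)$ bits, one has $L=O(\log n)$. Allowing polylogarithmically many changes of rate or missing stretches, at unknown places, keeps $L$ polylogarithmic.

In all these cases Theorem 1 gives $\exp(O((\log\log n)^3))$ bits, provided $1/\epsilon$ is at most polylogarithmic. Maximising $\tilde\lambda(i;\phi)$ over $\mathcal H$ recovers an alignment whose empirical tail dependence is within $2\epsilon$ of the best. The level $i$ may also be chosen after the data have passed.

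### 5.2 The need for randomness and a restricted family

The following bounds use a standard coding argument, as in Alon et al. (1999).

**Theorem 4.** *Let $\epsilon<1/4$, $n=32k$ and $2^w\ge n$.*

*(i) For the single known lag $n/2$, every deterministic summary estimating $\hat\lambda(k;\phi)$ to within $\epsilon$ needs at least $n/32$ bits, even if the streams arrive in step.*

*(ii) There is a family of $2^k$ alignments for which every summary that is simultaneously $\epsilon$-accurate with probability at least $1/2$ needs at least $k-1$ bits.*

*Proof.* Consider the $16^k$ subsets of $[16k]$ with one element in each consecutive block of 16. Each shares more than $k/2$ elements with at most $2^k16^{k/2}=8^k$ of these subsets. A greedy choice gives a collection $\mathcal C$ of $2^k$ sets with pairwise intersections of size at most $k/2$.

For (i), arrange that $A_k=A$ and $B_k=A'+16k$, with $A,A'\in\mathcal C$. Let the first half of the data depend only on $A$, and the second half only on $A'$. The coefficient is $|A\cap A'|/k$, which is one if $A=A'$ and at most $1/2$ otherwise. Distinct sets $A$ must therefore give distinct states halfway through.

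For (ii), take the increasing bijections from each $A'\in\mathcal C$ onto $[k]$. Arrange that $B_k=[k]$ and $A_k=A\in\mathcal C$. The coefficients are again $|A\cap A'|/k$, so accurate answers identify $A$. Some fixed choice of random bits succeeds for at least half of $\mathcal C$, which requires $2^{k-1}$ states. ∎

Part (i) shows that rescheduling the updates of a deterministic copula summary cannot handle long delays in sublinear memory.

## 6 Summary and conclusion

Empirical tail dependence can be summarised before one knows how the two streams are to be paired. For any family of order-preserving pairings with short descriptions, quasi-polylogarithmic memory gives an error independent of the stream length, at all tail levels. Randomness is necessary, as is some restriction on the family.

Three questions remain open: whether $(L/\epsilon)^{O(1)}$ bits suffice, whether comparable memory is possible with fast updates, and whether order preservation can be dropped. The analysis uses order preservation only through Lemma 2.

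## Appendix A: Proof of the bound on the error of records

Put $\tau=1/(4K)$ and $T=L/\tau^2$. A string encodes at most $T$ pairs $(\sigma_j,\phi_j)\in\{\pm1\}\times\mathcal H$, so $\beta=O(TL)$ bits suffice. Invalid strings encode the empty sequence. Define

$$H=\tau\sum_j\sigma_jM_{\phi_j},\qquad\rho_H=e^H/\operatorname{tr}e^H.$$

Let $X$ be positive semidefinite with trace one, and put $\Phi(H)=\ln\operatorname{tr}e^H-\operatorname{tr}(XH)$. Then $\Phi\ge0$, because $\operatorname{tr}(XH)$ is at most the largest eigenvalue of $H$. Also $\Phi(0)=\ln(2n+1)<L$.

Start from the empty sequence. If some $\phi\in\mathcal H$ has $|\operatorname{tr}((X-\rho_H)M_\phi)|>2\tau$, append it with the sign $\sigma$ of this trace. The Golden–Thompson inequality states that $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ for real symmetric $U,V$. Together with $e^{\tau\sigma M_\phi}\preceq(1+\tau^2)\mathrm{Id}+\tau\sigma M_\phi$, it gives

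$$\Phi(H+\tau\sigma M_\phi)\le\Phi(H)+\tau^2-\tau\sigma\operatorname{tr}((X-\rho_H)M_\phi)<\Phi(H)-\tau^2.$$

The process stops within $T$ steps. At that point $\rho_H$ reproduces every $\operatorname{tr}(XM_\phi)$ to within $1/(2K)$.

To obtain rational values, put $\kappa=4KL\ge\|H\|$ and $\nu=4K\kappa^2$. Assign to the string the function $\phi\mapsto\operatorname{tr}(X_HM_\phi)$, where

$$X_H=\frac{(\mathrm{Id}+H/\nu)^\nu}{\operatorname{tr}(\mathrm{Id}+H/\nu)^\nu}.$$

This matrix is positive definite, has trace one, and has the same eigenvectors as $\rho_H$. For $|x|\le\kappa$,

$$x-\tfrac1{4K}\le\nu\ln(1+x/\nu)\le x .$$

Corresponding eigenvalues of $X_H$ and $\rho_H$ thus differ by a factor of at most $e^{1/(4K)}$. The trace norm of their difference is at most $e^{1/(4K)}-1\le1/(2K)$, and the total error is at most $1/K$.

Finally, $Z=4K(\nu\,\mathrm{Id}+H)$ is an integer matrix whose entries can be computed from the string. The assigned value is $\operatorname{tr}(Z^\nu M_\phi)/\operatorname{tr}Z^\nu$. Both traces are sums of products of entries, indexed by sequences of at most $\nu+1$ elements of $[2n+1]$. Enumerating these sequences one at a time evaluates the ratio exactly in $K^{O(1)}$ bits. This proves Lemma 1. ∎
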